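\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Counting and Recovering Overlapping Clusters:\\ Sharp Thresholds for the Forest Process\\ and the Bayesian Spanning Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian spanning forest clusters data by linking each point to a nearby one. It is known to be consistent when the clusters are separated. Duan and Roy left open whether the partition, and especially the number of clusters, can be learned when the data are generated along a graph and the clusters overlap. We answer this question for their forest process with Chinese restaurant weights and Gaussian leaves. In fixed dimension, with unknown concentration parameter, the number of clusters can be estimated with vanishing relative error if and only if the root distribution has an infinite mean. The default Cauchy root lies at the edge of this condition. In dimension $p\sim\beta\log n/\log\log n$, the spanning forest posterior changes abruptly at $\beta=4$. Above this value it concentrates on the true partition, although the cluster distributions merge in total variation. For $0<\beta<4$, its co-assignment matrix is asymptotically constant. Part of this failure is due to the prior. For $2<\beta<4$, a polynomial-time algorithm finds the exact number of clusters and misclassifies $n^{2-\beta/2+o(1)}$ points, which is optimal. A simple change of prior gives a posterior with the same accuracy.
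\end{abstract}

\section{Introduction}

Model-based clustering treats the partition of $y_1,\ldots,y_n$ as a parameter, so one can ask whether it is learned as $n$ grows. For mixture models, even the number of clusters is a delicate target. Its posterior can be inconsistent under a Dirichlet process prior (Miller and Harrison, 2013) or a misspecified kernel (Cai et al., 2021), while a prior on the concentration parameter can restore consistency (Ascolani et al., 2023).

Duan and Roy (2024) proposed a graphical alternative. In their forest process, each observation either starts a cluster or is a perturbation of an earlier observation. Inference uses a posterior on spanning forests, which they related to spectral clustering. They proved consistency for clusters supported on separated sets. Zheng et al.\ (2024) extended the theory to misspecified models. For a Gaussian kernel, their general consistency theorem requires every within-cluster distance to be smaller than every between-cluster distance, with high probability.

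These conditions fail for the forest process itself when its scale is held fixed, because the clusters spread out and grow through one another. In their discussion, Duan and Roy single out consistency without separation, especially for the number of clusters, as unsolved for data generated along a graph.

Several other lines of work are related. The forest process is a measure-valued P\'olya urn (Mailler and Marckert, 2017), whose genealogy is a Hoppe tree (Leckey and Neininger, 2013). Recovery of hidden edges has been studied for planted spanning trees with independent weights (Moharrami et al., 2025) and for geometric matchings (Kunisky and Niles-Weed, 2022). Gray et al.\ (2023) recover latent trees from dot products in high dimension. Crane and Xu (2024), Wang and Xu (2026) and Devroye et al.\ (2026) study roots and communities of growing trees that are observed as graphs with noise edges. Here only a point cloud is observed, and the target is the partition. Finding most of the edges does not suffice, since one false edge can merge two clusters.

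In this article, we determine what can be learned from a forest process. In fixed dimension, the answer for the number of clusters depends only on whether the root distribution has a finite mean. If it does, then all but finitely many clusters are born inside the existing cloud, and two nearby birth rates cannot be reliably told apart. If it does not, then infinitely many are born outside. These too may be engulfed later, but we show that they can still be detected in the unordered data by deconvolution.

We then let the dimension grow, and locate the threshold at which the spanning forest posterior becomes consistent. Below it, the posterior gives asymptotically the same co-assignment probability to pairs from one cluster and to pairs from different clusters. Lastly, we find the best possible clustering error. There is a range of dimensions in which this posterior is uninformative, yet the number of clusters can be found exactly and almost all points can be classified.

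\section{Method}

\subsection{Background on the Forest Process}

Let $\alpha>0$ and $\omega_i=1/(i-1+\alpha)$. The nodes $i=1,\ldots,n$ independently choose parents $a(i)$, and the data in $\mathbb R^p$ are generated by
\begin{equation}\label{eq:model}
\begin{aligned}
&\Pr\{a(i)=0\}=\alpha\omega_i, &&\Pr\{a(i)=j\}=\omega_i\quad(1\le j<i),\\
&y_i\sim r\ \text{ if }a(i)=0, &&y_i=y_{a(i)}+\xi_i\ \text{ otherwise}.
\end{aligned}
\end{equation}
Here $r$ is the root density, and the steps $\xi_i$ are independent $\text{N}(0,I_p)$. This is the sequential process of Duan and Roy with Chinese restaurant weights. As in their consistency theory, the leaf scale is known, and we set it to one. We write $\phi_\sigma$ for the density of $\text{N}(0,\sigma I_p)$.

The edges $(a(i),i)$ form a tree $\mathcal T^0$ on $\{0,\ldots,n\}$. Removing node $0$ leaves the true partition $\mathcal V^0=(V_1,\ldots,V_{K_n})$, listed in order of appearance. As a sum of independent indicators, $K_n=\alpha\log n+O_P(\sqrt{\log n})$. For a partition $\mathcal V$, let $\err(\mathcal V)$ be the least number of nodes whose deletion makes $\mathcal V$ and $\mathcal V^0$ equal. This is the number of misclassified points under the best matching of labels.

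\begin{remark}
The order of arrival is usually not observed. None of the procedures below uses it. All of our impossibility results hold even when it is known.
\end{remark}

\subsection{Two Posterior Distributions}

Let $A_{i,j}=\phi_1(y_i-y_j)$ and $A_{0,i}=\lambda r(y_i)$, with $\lambda>0$ fixed. The default prior of Duan and Roy gives weight $\lambda^K$ to each rooted forest with $K$ trees. It leads to the Bayesian spanning forest posterior
\begin{equation}\label{eq:bsf}
\Pi(\mathcal T\mid y)\propto\prod_{(i,j)\in\mathcal T}A_{i,j}
\end{equation}
on spanning trees $\mathcal T$ of $\{0,\ldots,n\}$. We write $\mathcal V$ for the partition induced by $\mathcal T$, $c_i$ for the cluster of $i$, and $P_{i,j}=\Pi(c_i=c_j\mid y)$. The co-assignment matrix $P$ is what Duan and Roy use for both point estimation and uncertainty quantification.

For comparison, shuffle the labels in \eqref{eq:model} uniformly. Let $n_i(\mathcal T)$ be the number of descendants of $i$, including $i$. By the hook length formula (Knuth, 1998), $\mathcal T$ is compatible with $n!/\prod_{i=1}^n n_i(\mathcal T)$ arrival orders. Under each of them it has probability $\alpha^K\prod_i\omega_i$. Hence the conditional law of the tree given the shuffled data is
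\begin{equation}\label{eq:hook}
\Pi^*(\mathcal T\mid y)\propto\prod_{i=1}^n\frac1{n_i(\mathcal T)}\prod_{(i,j)\in\mathcal T}A_{i,j},\qquad\text{with }\lambda=\alpha .
\end{equation}

\section{Computation}

\subsection{Counting Clusters by Deconvolution}

Suppose $p$ is fixed and $\int\|y\|r(y)\,dy=\infty$. Then some coordinate, possibly with its sign reversed, has a survival function $\bar G$ under $r$ with $\int_0^\infty\bar G=\infty$. Let $x_i$ be this coordinate of $y_i$. In Section S2.1, we construct levels $b_j$, widths $w_j\ge2e$ and horizons $\tau_j\ge1$, depending only on $r$, such that with $q_j=\tau_j\bar G(b_j)$,
\begin{equation}\label{eq:design}
\tau_{j+1}\ge\tfrac32\tau_j,\qquad \frac{w_j}{\tau_j}\to\infty,\qquad q_j\to0,\qquad\sum_jq_j=\infty,\qquad\frac{\bar G(b_j-3w_j)}{\bar G(b_j+3w_j)}\to1 .
\end{equation}
Let $M_j$ be the largest even integer at most $w_j/e$. Let $\chi_j$ be the distribution function with density proportional to $\operatorname{sinc}^{M_j}\{(x-b_j)/M_j\}$, where $\operatorname{sinc}x=\sin x/x$. Write $\Phi$ for convolution with $\text{N}(0,1)$, and $u^{-\Phi}=\sum_{k\ge0}(-\log u)^k\Phi^k/k!$. Define
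\begin{equation}\label{eq:Ktilde}
S_j=\sum_{i=1}^n(n^{-\Phi}\chi_j)(x_i),\qquad
\tilde K=\log n\;\frac{\sum_{j:\,40\tau_j\le\log n}1(S_j>e^{-\tau_j})}{\sum_{j:\,40\tau_j\le\log n}q_j}.
\end{equation}
The operator $n^{-\Phi}$ reverses the average spreading of the cloud. It is stable on the band-limited step $\chi_j$, for the same reason that the additive martingales of a branching random walk converge at low frequencies (Biggins, 1992). The event $S_j>e^{-\tau_j}$ then indicates that a root beyond $b_j$ was among the first $e^{\tau_j}$ arrivals, which has probability about $\alpha q_j$.

\subsection{Point Estimate on Clustering}

In higher dimension, we estimate the age of each point from the number of its neighbors, and then move toward older points. Put
\[
t=\log n,\quad\ell=\log t,\quad R=\lceil\ell^3\rceil,\quad L=(R+\tfrac12)p,\quad Q=\lceil\ell^{11}\rceil,\quad\Delta=t/\ell .
\]

\noindent\textbf{Algorithm 1.}
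\begin{enumerate}
\item Form the graph $H$ that joins $i\ne j$ when $\|y_i-y_j\|^2\le L$ and $y_i'y_j\ge p/\ell^2$.
\item Set $h_i=\{R!\deg_H(i)\}^{1/R}$. Let $\hat s_i$ be the largest $h_j$ within $H$-distance $Q$ of $i$. Rank the nodes by $\hat s$, breaking ties by the first coordinate.
\item For each $i$, search from $i$ in the subgraph of $H$ on $\{j:\hat s_j\ge\hat s_i-2\Delta\}$. Let $i$ point to the nearest node of higher rank in this subgraph, breaking ties by rank. If none can be reached, call $i$ a peak.
\item Let $\hat K$ be the number of peaks. Form $\hat{\mathcal V}$ by following the pointers from each node to a peak.
\end{enumerate}
The cost is $O(n^2p+n^3)$, and neither $\alpha$ nor $r$ is needed. Steps 3 and 4 are a form of persistence-based mode seeking (Chazal et al., 2013). Using high degrees to find the old part of a noisy tree also appears in Devroye et al.\ (2026).

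\section{Theoretical Properties}

\subsection{Number of Clusters in Fixed Dimension}

\begin{theorem}\label{thm:fixed}
Fix $p$ and a known, bounded root density $r$. There is an estimator whose ratio to $K_n$ tends to one in probability for every $\alpha>0$ if and only if
\[
\int\|y\|\,r(y)\,dy=\infty .
\]
More precisely:
\begin{enumerate}
\item[(i)] If the integral is infinite, then $\tilde K/K_n\to1$ in probability for every $\alpha>0$.
\item[(ii)] Let $I_n=1+\int\min(\|y\|,\log n)\,r(y)\,dy$. For each $\alpha$ there is $\delta>0$ such that, for all $n$ and all $\alpha'\in[\alpha,\alpha+\delta I_n^{-1/2}]$, the laws of $(y_1,\ldots,y_n)$ under $\alpha$ and $\alpha'$ are within $1/2$ in total variation.
\end{enumerate}
\end{theorem}

If the mean is finite, $I_n$ is bounded. Part (ii) then applies to a fixed $\alpha'>\alpha$, and rules out consistent estimation of $\lim K_n/\log n$.

\begin{remark}\label{rem:cauchy}
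Duan and Roy use a Cauchy root with scale $\gamma$, for which $I_n\asymp\log\log n$. With $\gamma$ known, consistency is possible, but the relative error cannot be $o\{(\log\log n)^{-1/2}\}$ locally uniformly in $\alpha$. If $\gamma$ is also unknown, consistency is impossible, because the tail of $\alpha r$ reveals only the product $\alpha\gamma$. This is proved at the end of Section S2.1.
\end{remark}

\subsection{Consistency of the Spanning Forest Posterior}

We now let $p$ depend on $n$, under the following assumptions.
\begin{itemize}
\item (A1, root density) $r=\E\phi_U$, where $U>0$ has a fixed law with $\E(U^\eta+e^{\eta/U})<\infty$ for some $\eta>0$.
\item (A2, dimension) $p\log\log n/\log n\to\beta\in[0,\infty]$.
\end{itemize}
Assumption (A1) covers the Gaussian, Cauchy and multivariate $t$ roots. Fixed $p$ corresponds to $\beta=0$.

\begin{theorem}\label{thm:bsf}
Under (A1,A2), the posterior \eqref{eq:bsf} satisfies the following, in probability.
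\begin{enumerate}
\item[(i)] If $\beta>4$, then $\Pi(\mathcal V=\mathcal V^0\mid y)\to1$.
\item[(ii)] If $0<\beta<4$, then $n^{-2}\sum_{i,j}(P_{i,j}-\bar P)^2\to0$, where $\bar P=n^{-2}\sum_{i,j}P_{i,j}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For finite $\beta$, the clusters overlap completely. A typical member of a given $V_k$ has depth $t+O_P(\sqrt t)$. Given its depth and its root, its law is within Kullback--Leibler divergence $O_P(p/t)\to0$ of $\text{N}(0,tI_p)$, whatever $k$ is. Moreover, the first two roots are at distance $O_P(\sqrt p)$, while two typical points of one cluster are at distance of order $\sqrt{pt}$. Thus part (i) comes from the dependence among the observations.
\end{remark}

\subsection{Optimal Clustering Error}

\begin{theorem}\label{thm:opt}
Assume (A1,A2) and fix $\epsilon>0$. Each of the following holds with probability tending to one.
\begin{enumerate}
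\item[(i)] If $\beta>2$, Algorithm 1 gives $\hat K=K_n$ and $\err(\hat{\mathcal V})\le n^{2-\beta/2+\epsilon}$. If $\beta>4$, it gives $\hat{\mathcal V}=\mathcal V^0$.
\item[(ii)] If $\beta<4$, any given estimator of the partition has error at least $n^{\min(1,\,2-\beta/2)-\epsilon}$.
\item[(iii)] If $\beta<2$, any given estimator of $K_n$ differs from $K_n$.
\end{enumerate}
The estimators in (ii) and (iii) may use $\alpha$, $r$ and the arrival order.
\end{theorem}

So the posterior \eqref{eq:bsf} attains the optimal threshold for exact recovery. For $2<\beta<4$, it misses structure that is present in the data. The factor in \eqref{eq:hook} repairs this.

\begin{corollary}\label{cor:hook}
Under (A1,A2) with $2<\beta<\infty$, for every $\epsilon>0$,
\[
\Pi^*\{K=K_n,\ \err(\mathcal V)\le n^{2-\beta/2+\epsilon}\mid y\}\to1\quad\text{in probability}.
\]
\end{corollary}

\section{Discussion}

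For the forest process, separation is not needed for consistency. What matters is the tail of the root distribution when the dimension is fixed, and the ratio $\beta$ when it grows. The prior on the edges also matters, even though the edges are nuisance parameters. For $2<\beta<4$, it decides between an uninformative posterior and one with the optimal error exponent.

Several questions remain. We have not settled exact counting at $\beta=2$, exact recovery at $\beta=4$, or the best rate in Theorem~\ref{thm:fixed}. We have not treated unknown or local leaf scales. The constants in our estimators were chosen for the proofs, and we make no claim about their performance at practical sample sizes. Lastly, \eqref{eq:hook} is not a product over edges, so the exact samplers for \eqref{eq:bsf} do not apply to it.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
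\item Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. \emph{Biometrika} 110.
\item Biggins, J. D. (1992). Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.} 20.
\item Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{ICML}.
\item Chazal, F., Guibas, L., Oudot, S. and Skraba, P. (2013). Persistence-based clustering in Riemannian manifolds. \emph{J. ACM} 60.
\item Crane, H. and Xu, M. (2024). Root and community inference on the latent growth process of a network. \emph{J. R. Stat. Soc. B} 86.
\item Devroye, L., Lugosi, G. and Maitra, N. (2026). Finding Adam in noisy trees. arXiv:2607.18201.
\item Duan, L. L. and Roy, A. (2024). Spectral clustering, Bayesian spanning forest, and forest process. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2202.00493.
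\item Gray, A., Modell, A., Rubin-Delanchy, P. and Whiteley, N. (2023). Hierarchical clustering with dot products recovers hidden tree structure. arXiv:2305.15022.
\item Knuth, D. E. (1998). \emph{The Art of Computer Programming}, Vol.~3, 2nd ed., Section 5.1.4. Addison-Wesley.
\item Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. \emph{SODA}.
\item Leckey, K. and Neininger, R. (2013). Asymptotic analysis of Hoppe trees. \emph{J. Appl. Probab.} 50.
\item Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\item Mailler, C. and Marckert, J.-F. (2017). Measure-valued P\'olya urn processes. \emph{Electron. J. Probab.} 22.
\item Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. \emph{NeurIPS}.
\item Moharrami, M., Moore, C. and Xu, J. (2025). The planted spanning tree problem. arXiv:2502.08790.
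\item Wang, J. and Xu, M. (2026). Community detection on a randomly growing network. arXiv:2606.07447.
\item Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. \emph{STOC}.
\item Zheng, Y., Duan, L. L. and Roy, A. (2024). Consistency of graphical model-based clustering: robust clustering using Bayesian spanning forest. arXiv:2409.19129.
\end{list}}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminary Results}

We write ``whp'' for ``with probability tending to one''. Positive constants $c,C$ may change from line to line and depend on fixed parameters, but not on $n$. Let $\mathcal F_m$ be the history of the first $m$ nodes. Let $d(i,j)$ be the distance in the true forest, infinite across clusters. A node counts as its own ancestor and descendant. Given $\mathcal V^0$, the clusters are independent random recursive trees: each member attaches to a uniformly chosen earlier member.

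\subsection{Basic Estimates}

Define the age of $w$ by $s_w=\sum_{i=w+1}^n\omega_i$. Then $s_w=\log(n/w)+O(1)$ for $w\ge1$, and $s_0=t+O(1)$. Summing over increasing chains of nodes gives
\begin{equation}\label{eq:chain}
\E\#\{\text{generation-$g$ descendants of }w\}\le\frac{s_w^g}{g!},\qquad
\E\#\{\text{nodes of depth }g\}\le\frac{\alpha s_0^{g+1}}{(g+1)!}.
\end{equation}
Let $N_{z,m}$ count the descendants of $z$ among the first $m$ nodes. By P\'olya's urn, $N_{z,m}-1$ is beta-binomial with parameters $(m-z,1,z-1+\alpha)$, independently of $\mathcal F_z$. Thus $\Pr(N_{z,m}>k)=\prod_{j=0}^{k-1}\{1-(z-1+\alpha)/(m-1+\alpha-j)\}$ for $k\le m-z$, and
\begin{equation}\label{eq:urn}
\E N_{z,m}\le\frac{Cm}z,\qquad\Pr\Big(N_{z,m}\ge\frac{xm}z\Big)\le Ce^{-cx},\qquad\Pr(N_{z,m}\le xm)\le Cxz .
\end{equation}
For $\xi\sim\text{N}(0,I_p)$ and any $z\in\mathbb R^p$, we use the standard bounds
\begin{equation}\label{eq:gauss}
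\Pr(\|z+\sqrt\sigma\xi\|^2\le xp)\le(ex/\sigma)^{p/2},\qquad
\Pr\big(\big|\|\xi\|^2/p-1\big|\ge x\big)\le2e^{-px^2/8},
\end{equation}
the second for $0<x\le1$. The first holds because a ball of squared radius $xp$ has volume at most $(2\pi ex)^{p/2}$.

Under (A1), each root is drawn from $\phi_U$ with its own scale $U$, and
\begin{equation}\label{eq:rmax}
r(y)\le\sup_u\phi_u(y)=(2\pi e\|y\|^2/p)^{-p/2}.
\end{equation}
Let $\mathcal G$ consist of the forest and these scales. Given $\mathcal G$, the data are centered and jointly Gaussian. Each coordinate of $y_i$ has variance $\sigma_i$, equal to the depth of $i$ plus the scale of its root.

Put $D=\lceil t/\ell^{20}\rceil$. Call a node \emph{shallow} if its depth is at most $D$, and \emph{deep} otherwise. For fixed $k$, we have $(C\ell^k/D)^{p/2}=n^{-\beta/2+o(1)}$. When $\beta=\infty$, such upper bounds are read with an arbitrarily large finite $\beta$. When $\beta<\infty$, we also have $\ell^{\,p}=n^{o(1)}$.

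\begin{lemma}\label{lem:good}
Under (A1,A2) with $\beta>0$, the following hold whp.
\begin{enumerate}
\item[(a)] $K_n$, all depths and all degrees in the forest are at most $Ct$. There are at most $e^{2D\ell}$ shallow nodes, and $N_{z,m}\le Ctm/z$ for all $z\le m\le n$.
\item[(b)] Every root has $c/\ell\le U\le t^C$.
\item[(c)] Every step has $\|\xi_i\|^2\le p\ell^2$.
\item[(d)] For all shallow $i,j$, both $\|y_i\|^2$ and $\|y_i-y_j\|^2$ are within a factor $1\pm\ell^{-7}$ of their means given $\mathcal G$.
\item[(e)] If $\beta>2$, every deep node has $\|y_i\|^2>6L$.
\end{enumerate}
\end{lemma}

\begin{proof}
All are union bounds. The number of children of a node, like $K_n$, is a sum of independent indicators with mean $O(t)$. Chernoff's bound, \eqref{eq:chain} and \eqref{eq:urn} give (a), with at most $(Ct)^{D+1}$ shallow nodes. Markov's inequality and (A1) give (b). For (c), $\Pr(\|\xi\|^2>p\ell^2)\le e^{-p\ell^2/5}$. By \eqref{eq:gauss}, (d) fails with probability at most $C\exp(4D\ell-p\ell^{-14}/8)+o(1)$, and (e) with probability at most $n(CR/D)^{p/2}$.
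\end{proof}

\subsection{Overlap of Tree-indexed Walks}

\begin{lemma}\label{lem:overlap}
Assume (A2) with $0<\beta<\infty$, and fix $\epsilon\in(0,1)$ and $C_0>0$. Take either one random recursive tree or two independent ones, with independent $\mathrm{N}(0,I_p)$ steps on the edges. Suppose their sizes lie in $[n^\epsilon,n]$ and have product $m\ge n^{\beta/2+\epsilon}$. For a tuple $\iota$ with one node from each tree, let $X_\iota$ be the sum of the steps on the paths to the roots. Call $\iota$ tame if each such path has between $\epsilon t/2$ and $2t$ steps, all of squared length at most $4p$. Then
\[
\sum_{\iota\text{ tame}}\phi_1(x-X_\iota)\ge m\,n^{-\beta/2-o(1)}
\]
with a probability that tends to one uniformly in the sizes and in $x$ with $\|x\|^2\le C_0pt$.
\end{lemma}

\begin{proof}
Let $\iota,\iota'$ be independent uniform tuples. Let $b$ be the number of steps they share, and $d$ the number used by exactly one of them. We first show
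\begin{equation}\label{eq:treemom}
\E\,4^{-d}\le4/m,\qquad\E(3/2)^b\le C .
\end{equation}
For a single tree of size $k$, let $f_k$ and $g_k$ be the expected sums of $4^{-d}$ and $(3/2)^b$ over ordered pairs of nodes. Let $e_k$ be the expected sum of $(3/2)^{\text{depth}}$ over nodes. Adding one node gives
\[
f_{k+1}=\Big(1+\frac1{2k}\Big)f_k+1,\qquad e_{k+1}=\Big(1+\frac3{2k}\Big)e_k,\qquad g_{k+1}=\Big(1+\frac2k\Big)g_k+\frac{3e_k}{2k}.
\]
Hence $f_k\le2k$, $e_k\le Ck^{3/2}$ and $g_k\le Ck^2$. Independence of the trees gives \eqref{eq:treemom}.

Let $\sigma_\iota$ be one plus the number of steps of $\iota$. Let $\mathcal I$ be the set of tuples whose paths have the required numbers of steps, and put
\[
W=\frac1m\sum_{\iota\in\mathcal I}\frac{\phi_1(x-X_\iota)}{\phi_{\sigma_\iota}(x)} .
\]
Each summand has mean one given the trees. A uniform node of a recursive tree of size $k$ has depth $\{1+o_P(1)\}\log k$, so $\E W\to1$.

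For $\iota,\iota'\in\mathcal I$, the conditional mean of $\phi_1(x-X_\iota)\phi_1(x-X_{\iota'})$ is the density at $(x,x)$ of a Gaussian pair with variances $\sigma_\iota,\sigma_{\iota'}$ and correlation $\rho=b/\sqrt{\sigma_\iota\sigma_{\iota'}}$. With $z_1=x/\sqrt{\sigma_\iota}$ and $z_2=x/\sqrt{\sigma_{\iota'}}$, the product of the two summands therefore has conditional mean
\[
(1-\rho^2)^{-p/2}\exp\Big\{\frac{2\rho z_1'z_2-\rho^2(\|z_1\|^2+\|z_2\|^2)}{2(1-\rho^2)}\Big\}\le(1-\rho^2)^{-p/2}e^{C\rho p}.
\]
Also, $1-\rho^2\ge1-b/\max(\sigma_\iota,\sigma_{\iota'})\ge(d+2)/(10t)$. So the bound is always at most $n^{\beta/2+o(1)}$. By \eqref{eq:treemom}, pairs with $d\le\epsilon t/2$ contribute at most $4^{1+\epsilon t/2}m^{-1}n^{\beta/2+o(1)}=o(1)$ to $\E W^2$. For the other pairs, $1-\rho^2\ge\epsilon/20$, and the bound is at most $e^{Cbp/t}$. As $p/t\to0$, Jensen's inequality and \eqref{eq:treemom} give $\E e^{Cbp/t}\to1$. Thus $\E W^2\le1+o(1)$, and $W\to1$ in probability.

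Weighting the law of the steps by the summand of $\iota$ amounts to conditioning a sum of $\sigma_\iota$ steps to equal $x$. Each step then has law $\text{N}\{x/\sigma_\iota,(1-1/\sigma_\iota)I_p\}$, with $\|x/\sigma_\iota\|^2=O(p/t)$. So the tuples that are not tame contribute at most $Cte^{-p/8}\to0$ to $\E W$. Finally, $\phi_{\sigma_\iota}(x)\ge n^{-\beta/2-o(1)}$ on $\mathcal I$.
\end{proof}

By symmetry, the lemma also holds when the steps of either tree enter with a minus sign.

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:fixed}}

\step{1. Construct the sequences in \eqref{eq:design}.}
Put $\mu_k=2^k\bar G(2^k)$, so that $\sum_k\mu_k=\infty$. Call $k\ge1$ regular if $\mu_k\ge\mu_{k-1}/2$. The irregular terms make up at most half of any partial sum, so the sum over regular $k$ diverges.

If $\mu_k\to0$ along the regular indices $k_1<k_2<\cdots$, put $\tau_j=2^{k_j}/\sum_{i\le j}\mu_{k_i}$. Otherwise, choose regular $k_j$ with $\mu_{k_j}$ bounded below, so sparse that $\tau_j=1/\{j\bar G(2^{k_j})\}$ at least doubles with each $j$. In both cases, $\tau_j=o(2^{k_j})$ and eventually $\tau_{j+1}\ge3\tau_j/2$. Further, $\tau_j\bar G(2^{k_j})$ tends to zero and has a divergent sum, by the Abel--Dini theorem in the first case.

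On $[2^{k_j-1},2^{k_j}]$, $\bar G$ varies by a factor of at most $4$. Cut this interval into $l_j=\lceil(2^{k_j}/\tau_j)^{1/2}\rceil$ equal pieces. On one piece the factor is at most $4^{1/l_j}$, and we write that piece as $[b_j-3w_j,b_j+3w_j]$. Dropping finitely many terms gives \eqref{eq:design}.

\step{2. Reduce the statistic to the early arrivals.}
Fix a large $j$ with $40\tau_j\le\log n$, and suppress the index. Put $m=\lceil e^{40\tau}\rceil\le n$. For $m\le u\le n$, define
\[
g_u=n^{-\Phi}\prod_{i=u+1}^n(1+\omega_i\Phi)\,\chi=\mathsf E_u\,u^{-\Phi}\chi,\qquad
\mathsf E_u=\prod_{i=u+1}^n(1+\omega_i\Phi)\,e^{\Phi\log(1-1/i)} .
\]
We work in the convolution algebra of signed measures with norm $\int e^{|x|}d|\mu|(x)$, in which $\|\Phi\|<3$. The $i$th factor of $\mathsf E_u$ is $1+O(i^{-2})$. Hence $\mathsf E_u=1+O(1/u)$ and $\|\mathsf E_uu^{-\Phi}\|\le Cu^3$.

The density of $\chi$ has Fourier transform supported in $[-1,1]$. Let $\psi(\theta)=e^{-\theta^2/2}$. Since $\psi(1)>0.6$, there is a fixed smooth function $\zeta$ that equals one on $[-1,1]$ and is supported where $\psi\ge0.6$. Then $u^{-\Phi}\chi$ is the convolution of $\chi$ with the inverse Fourier transform of $f=\zeta u^{-\psi}$. That transform has $L^1$ norm at most $C(\|f\|_2+\|f'\|_2)\le C(1+\log u)u^{-0.6}$. Therefore $\|g_u\|_\infty\le Cu^{-0.55}$.

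Let $S^{(u)}=\sum_{i\le u}g_u(x_i)$, so that $S^{(n)}=S$. Since $g_{u-1}=(1+\omega_u\Phi)g_u$,
\[
\big|\E(S^{(u)}\mid\mathcal F_{u-1})-S^{(u-1)}\big|\le\alpha\omega_u\|g_u\|_\infty,\qquad\text{Var}(S^{(u)}\mid\mathcal F_{u-1})\le\|g_u\|_\infty^2 .
\]
Summing the drifts and the martingale variances gives, uniformly in $n\ge m$,
\begin{equation}\label{eq:mart}
\E|S-S^{(m)}|\le Cm^{-0.05}\le Ce^{-2\tau}.
\end{equation}

The integral of $\operatorname{sinc}^M(x/M)$ is bounded below, and $\int_w^\infty(M/x)^Mdx\le Ce^{-M}$. So $|\chi(x)-1(x>b)|\le Ce^{-M}$ for $|x-b|\ge w$. The measure $\mathsf E_mm^{-\Phi}$ has total mass $\kappa_m=\{1+O(1/m)\}/m$ and norm at most $Cm^3$. Hence
\begin{equation}\label{eq:space}
|g_m(x)-\kappa_m1(x>b)|\le Cm^3(e^{-M}+e^{-w})\le e^{-2\tau}/m\qquad\text{for }|x-b|\ge2w,
\end{equation}
where the last inequality holds for large $j$ because $w/\tau\to\infty$.

\step{3. Identify the detected event.}
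Let $z$ be the index of the first root with $x_z>b$, or $\infty$ if there is none. We discard three events.
\begin{itemize}
\item A root among the first $m$ nodes lies within $3w$ of $b$. This has probability at most $C\tau\{\bar G(b-3w)-\bar G(b+3w)\}=o(q)$.
\item One of $x_1,\ldots,x_m$ is farther than $w$ from its root. By \eqref{eq:chain} at time $m$ and $\|\Phi\|<3$, this has probability at most $Cm^3e^{-w}\le e^{-\tau}$.
\item $|\log z-\tau|\le\sqrt\tau$. This has probability at most $C\sqrt\tau\,\bar G(b)=o(q)$.
\end{itemize}
Let $F$ be the fraction of the first $m$ nodes whose root exceeds $b$. Outside the first two events, \eqref{eq:space} gives $|S^{(m)}-m\kappa_mF|\le e^{-2\tau}$.

If $z>m$, then $F=0$. Otherwise $F\ge N_{z,m}/m$, and \eqref{eq:urn} gives $\E(F\mid z)\le C/z+C\sum_{i>z}\omega_i/i\le C/z$. So, given $z$ with $\log z>\tau+\sqrt\tau$, we have $F<e^{-\tau}/3$ except with probability $Ce^{-\sqrt\tau}$. Given $z$ with $\log z<\tau-\sqrt\tau$, the last bound in \eqref{eq:urn} gives $F>3e^{-\tau}$, with the same exception.

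Let $B_j$ count the roots $i\le e^{\tau_j}$ with $x_i>b_j$. Together with \eqref{eq:mart}, we have shown that, as $j\to\infty$ and uniformly in $n\ge e^{40\tau_j}$,
\begin{equation}\label{eq:detect}
\Pr\{1(S_j>e^{-\tau_j})\ne1(B_j\ge1)\}\le o(q_j)+Ce^{-\sqrt{\tau_j}} .
\end{equation}

\step{4. Average over the levels.}
Each $B_j$ is a sum of independent indicators, with $\E B_j=\{\alpha+o(1)\}q_j$ and $\E|B_j-1(B_j\ge1)|=O(q_j^2)$. For $j\le k$,
\[
\text{Cov}(B_j,B_k)\le C\tau_j\bar G(b_k)\le Cq_k(2/3)^{k-j}.
\]
Thus $\text{Var}(\sum_{j\le J}B_j)\le C\sum_{j\le J}q_j$, and $\sum_{j\le J}B_j/\sum_{j\le J}q_j\to\alpha$ in probability. Since $\sum_je^{-\sqrt{\tau_j}}<\infty$, \eqref{eq:detect} gives $\tilde K/\log n\to\alpha$. This proves (i).

\step{5. Show that the cloud fills a ball of logarithmic radius.}
Let $\mathbb P_\alpha$ be the law of the data, and $Z_i(x)=\sum_{k\le i}\phi_1(x-y_k)$. Let $G_i$ be the event that $Z_i(x)\ge\epsilon i^\epsilon$ for all $\|x\|\le\epsilon\log i$. We claim that $\mathbb P_\alpha(\bigcap_{i\ge1}G_i)\ge3/4$ for some $\epsilon>0$.

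Tile $\mathbb R^p$ by unit cubes, and call two cubes adjacent if they coincide or touch. A step from any point of a cube lands in a given adjacent cube with probability at least some $\rho>0$. Take a large integer $N$ and put $\mu=\rho\log\{(N+\alpha)/(1+\alpha)\}\ge4$. Let $E_k$ be the event that each of the $(2k+1)^p$ cubes within $k$ moves of the cube of $y_1$ contains at least $2^k$ of the first $N^k$ points.

The event $E_0$ is certain. Condition on $\mathcal F_{N^k}$, suppose $E_k$ holds, and take a cube within $k+1$ moves. Count the nodes in $(N^k,N^{k+1}]$ that land in it and have a parent among the first $N^k$ nodes. This is a sum of independent indicators with mean at least $2^k\mu$. Hence
\[
\mathbb P_\alpha(E_k\setminus E_{k+1})\le(2k+3)^pe^{-2^k\mu/8}.
\]
For large $N$, the sum over $k$ is below $1/8$. Also $\|y_1\|\le C$ with probability at least $7/8$. On these events, all $G_i$ hold with a small deterministic $\epsilon$: use $E_k$ with $k=\lfloor\log i/\log N\rfloor$ for large $i$, and $Z_i(x)\ge\phi_1(x-y_1)$ for bounded $i$.

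\step{6. Compare the predictive densities.}
Put $\nu=\alpha r$ and $\nu'=\alpha'r$, with $\alpha'\ge\alpha$. Given $y_1,\ldots,y_i$, the next point has density $\pi_i=(\nu+Z_i)/(\alpha+i)$ under $\mathbb P_\alpha$, and similarly $\pi_i'$ under $\mathbb P_{\alpha'}$. Since $\pi_i'-\pi_i=\{\nu'-\nu-(\alpha'-\alpha)\pi_i\}/(\alpha'+i)$,
\begin{equation}\label{eq:chi}
\text{KL}(\pi_i'\,\|\,\pi_i)\le\int\frac{(\pi_i'-\pi_i)^2}{\pi_i}\le\frac1i\int\frac{(\nu'-\nu)^2}{\nu+Z_i}.
\end{equation}
On $G_i$, this is at most $C(\alpha'-\alpha)^2\,i^{-1}\{i^{-\epsilon}+\int_{\|y\|>\epsilon\log i}r\}$. The sum over $i<n$ is at most $C(\alpha'-\alpha)^2I_n$.

Let $\mathbb Q$ be the law that uses $\pi_i'$ when $G_i$ holds, and $\pi_i$ otherwise. The chain rule and Pinsker's inequality give $\text{TV}(\mathbb Q,\mathbb P_\alpha)\le C\delta$. The laws $\mathbb Q$ and $\mathbb P_{\alpha'}$ agree on $\bigcap_{i<n}G_i$, whose complement has $\mathbb Q$-probability at most $1/4+C\delta$. Thus $\text{TV}(\mathbb P_\alpha,\mathbb P_{\alpha'})\le1/4+2C\delta$, which proves (ii). \hfill$\square$

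\medskip
For the last claim in Remark~\ref{rem:cauchy}, the Cauchy root gives $\nu(y)=C\alpha\gamma(\gamma^2+\|y\|^2)^{-(p+1)/2}$. Define $\nu'$ with $\alpha'\gamma'=\alpha\gamma$ and $\alpha'$ slightly above $\alpha$. Then $|\nu'-\nu|\le C(\alpha'-\alpha)\nu/(1+\|y\|^2)$. The bounds \eqref{eq:chi} on the events $G_i$, together with the divergence of the first point, now sum to at most $C(\alpha'-\alpha)^2$ for all $n$. The rest of Step 6 is unchanged.

\subsection{Proof of Theorem \ref{thm:bsf}}

Multiply all weights by $(2\pi)^{p/2}$, which does not change \eqref{eq:bsf}. Then
\begin{equation}\label{eq:rootmean}
A_{i,j}=e^{-\|y_i-y_j\|^2/2},\qquad\E(A_{0,i}\mid\mathcal G)\le\lambda\sigma_i^{-p/2}.
\end{equation}
Steps 1--3 prove (i), and Steps 4--6 prove (ii). We use the events of Lemma~\ref{lem:good} throughout.

\step{1. Reduce to exchanges of one edge.}
If $\mathcal V\ne\mathcal V^0$, then $\mathcal T$ contains an edge $e$ of one of two kinds. Either $e=(i,j)$ joins different true clusters, or $e=(0,i)$ and the tree rooted at $i$ does not contain the true root of $i$. Let $\Gamma_e$ be the path in $\mathcal T^0$ from $i$ to $j$ in the first case, and from $i$ to its true root in the second.

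In both cases, deleting $e$ from $\mathcal T$ separates the ends of $\Gamma_e$. So $\mathcal T-e+e'$ is a spanning tree for some $e'\in\Gamma_e$. For fixed $(e,e')$ this map is injective, and hence
\begin{equation}\label{eq:swap}
\Pi(\mathcal V\ne\mathcal V^0\mid y)\le\sum_e\sum_{e'\in\Gamma_e}A_e/A_{e'} .
\end{equation}
The outer sum runs over pairs from different clusters, and over edges $(0,i)$ where $i$ is not a true root. Each $\Gamma_e$ has $O(t)$ edges.

Call $-(2/p)\log A_e$ the cost of $e$. We claim that whp each true root edge has cost at most $1+\log U+C\ell^{-7}$, where $U$ is the scale of that root. Cover $[c/\ell,t^C]$ by $O(\ell^8)$ intervals with endpoint ratio $1+\ell^{-7}$. Whp none of the $O(t)$ scales falls in an interval of probability below $t^{-2}$. At each root we then have $r\ge t^{-2}\min_u\phi_u$, with $u$ ranging over the interval of its scale. Lemma~\ref{lem:good}(d) gives the claim. With parts (b) and (c) of that lemma, every edge of $\mathcal T^0$ has cost at most $\ell^2$.

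\step{2. Bound the terms with a deep endpoint.}
Let $\beta>4$. By \eqref{eq:gauss}, all pairs from different clusters with a deep member have cost at least $\ell^3$, except with probability $n^2(e\ell^3/D)^{p/2}\to0$. They contribute at most $Ctn^2e^{-p(\ell^3-\ell^2)/2}\to0$ to \eqref{eq:swap}.

By \eqref{eq:rootmean}, whp $\sum_{i\text{ deep}}A_{0,i}\le tnD^{-p/2}$. Next, $\E\{e^{\|\xi\|^2/2}1(\|\xi\|^2\le p\ell^2)\}\le(e\ell^2)^{p/2}$. So whp the sum of $1/A_{e'}$ over the true edges not incident to $0$ is at most $tn(e\ell^2)^{p/2}$. The edges $(0,i)$ with $i$ deep therefore contribute at most $t^2n^2(e\ell^2/D)^{p/2}\to0$.

\step{3. Bound the shallow terms.}
Now all nodes on $\Gamma_e$ other than $0$ are shallow, so Lemma~\ref{lem:good}(d) applies. Let $e=(i,j)$, and suppose $e'$ lies between $i$ and $0$. Put $\mu=\min(\sigma_i,C\ell)$. Since $1+\log U\le U$, the cost of $e'$ is at most $\mu+C\ell^{-7}$. The cost of $e$ is at least $(\mu+\sigma_j)(1-\ell^{-7})$, where $\sigma_j\ge c/\ell$.

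Let $e=(0,i)$. By \eqref{eq:rmax}, its cost is at least $1+\log\sigma_i-C\ell^{-7}$, where $\sigma_i\ge1+c/\ell$. Each $e'\in\Gamma_e$ costs at most $1+\ell^{-7}$.

In both cases $A_e/A_{e'}\le e^{-cp/\ell}$. There are at most $Cte^{4D\ell}$ such terms, so their sum tends to zero. This proves (i).

\step{4. Bound the energy of the co-assignment probabilities.}
For $f\in\mathbb R^n$, put $\mathcal E(f)=\sum_{1\le i<k\le n}A_{i,k}(f_i-f_k)^2$, and let $\Lambda=\sum_iA_{0,i}$. Condition on the path in $\mathcal T$ from $j$ to $0$, and let $\Gamma$ be its set of nodes other than $0$. By the algorithm of Wilson (1996), the conditional probability $f_i$ that $c_i=c_j$ is the probability that the random walk with conductances $A$, started at $i$, hits $\Gamma$ before $0$.

By Dirichlet's principle (Lyons and Peres, 2016, Chapter 2), this $f$ minimizes $\mathcal E(f)+\sum_iA_{0,i}f_i^2$ among vectors equal to one on $\Gamma$. Comparison with the constant vector gives $\mathcal E(f)\le\Lambda$. By convexity,
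\begin{equation}\label{eq:energy}
\mathcal E(P_{\cdot,j})\le\Lambda\qquad\text{for every }j .
\end{equation}
Let $0<\beta<4$. We have $\sum_i\sigma_i^{-p/2}\le e^{2D\ell}(C\ell)^{p/2}+nD^{-p/2}$. So \eqref{eq:rootmean} gives $\Lambda\le n^{(1-\beta/2)_++o(1)}$ whp.

\step{5. Link most pairs of nodes.}
Choose $\theta$ with $(1-\beta/2)_+<\theta<1-\beta/4$, and put $m=\lceil n^\theta\rceil$. For $1\le z\le m$, let the family $T_z$ consist of the nodes whose nearest ancestor in $\{1,\ldots,m\}$ is $z$. The expected fraction of nodes in no family is at most $\alpha/(m+\alpha)$. Each $|T_z|$ has the law of $N_{m,n}$, so whp all have size at most $Ctn/m$. Given $\mathcal F_m$ and their node sets, the families are independent recursive trees with independent steps.

Fix a small $\epsilon>0$, and let $I,J$ be independent uniform nodes. Whp they lie in distinct families $T_z,T_{z'}$ of size at least $n^{1-\theta-\epsilon}$, and their paths to $z,z'$ use only steps of squared length at most $4p$. Whp also $\|y_z-y_{z'}\|^2\le Cpt$, since $z,z'$ have depth $O(t)$ and their root scales are tight. As $2(1-\theta)>\beta/2$, Lemma~\ref{lem:overlap} gives whp
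\[
\sum_{(i,k)\in T_z\times T_{z'}\text{ tame}}A_{i,k}\ge1 .
\]
Call $(I,J)$ linked if all of this holds. The fraction of pairs that are not linked tends to zero in probability.

\step{6. Show that low energy forces a nearly constant vector.}
Let $f\in[0,1]^n$ satisfy $\mathcal E(f)\le\Lambda$. Put $\mathcal E_z=\sum_{i\in T_z}\sum_{k\ge1}A_{i,k}(f_i-f_k)^2$, so that $\sum_z\mathcal E_z\le2\Lambda$. If $(I,J)$ is linked, some tame pair has $(f_i-f_k)^2\le\mathcal E_z$. The forest paths from $I$ to $i$ and from $J$ to $k$ have $O(t)$ edges, each of weight at least $e^{-2p}$. By the Cauchy--Schwarz inequality,
\[
(f_I-f_J)^2\le Cte^{2p}(\mathcal E_z+\mathcal E_{z'}).
\]
Summing over pairs gives, uniformly in $f$,
\[
n^{-2}\sum_{I,J}(f_I-f_J)^2\le Ct^2e^{2p}\Lambda/m+o_P(1)=o_P(1).
\]
By \eqref{eq:energy}, this applies to every column of $P$, and by symmetry to every row. Writing $P_{i,j}-P_{i',j'}=(P_{i,j}-P_{i',j})+(P_{i',j}-P_{i',j'})$ proves (ii). \hfill$\square$

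\subsection{Proof of Theorem \ref{thm:opt}(i) and Corollary \ref{cor:hook}}

Let $\beta>2$. Deterministic claims below are made on the events of Lemma~\ref{lem:good}.

\step{1. Describe the edges of $H$.}
Let $i\neq j$ and $\|y_i-y_j\|^2\le L$. We claim that $i,j$ are non-adjacent exactly when both are shallow and they lie in different clusters.

If they are non-adjacent, then $\|y_i\|^2+\|y_j\|^2\le2L$. So both are shallow, and $\sigma_i+\sigma_j=O(R)$. If they are shallow and in different clusters, then again $\sigma_i+\sigma_j=O(R)$. In either case, Lemma~\ref{lem:good}(d) and polarization show that $y_i'y_j/p$ is within $O(\ell^{-4})$ of its mean given $\mathcal G$. That mean is at least $c/\ell$ within a cluster and zero across clusters. This proves the claim, which has three consequences.

First, every edge of the true forest belongs to $H$.

Second, suppose $u$ is adjacent to $v$, and an ancestor $w$ of $u$ has $\|y_w-y_v\|^2\le L$. Then $w$ equals $v$ or is adjacent to it. Otherwise $w,v$ are shallow and in different clusters, with $\|y_v\|^2\le2L$. Then $\|y_u\|^2\le6L$, so $u$ is shallow and cannot be adjacent to $v$.

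Third, call $i$ \emph{exposed} if $\|y_i-y_j\|^2\le L$ for some $j$ such that the coordinates of $y_i-y_j$ have variance at least $D$ given $\mathcal G$. If $i$ is not exposed, each of its $H$-neighbors has $d(i,j)\le D$. By \eqref{eq:gauss},
\begin{equation}\label{eq:exposed}
\Pr(i\text{ is exposed}\mid\mathcal G)\le n^{1-\beta/2+o(1)} .
\end{equation}

\step{2. Bound the scores from above.}
We show that whp
\begin{equation}\label{eq:upper}
\text{every $v$ is equal or adjacent to some $w$ with }s_w\ge h_v-\Delta .
\end{equation}
Fix $v$ and an integer $0\le s\le s_0+1$, and let $B$ be the ball of squared radius $L$ about $y_v$. Let $X$ count the nodes in $B$, of depth at most $Ct$, all of whose ancestors in $B$ have age at most $s$. Set $X=0$ if $v$ has depth above $Ct$.

To bound $\E X^k$, fix $u_1,\ldots,u_{k-1}$, and reveal the ancestral lines of $v,u_1,\ldots,u_{k-1}$ with their positions. This determines $B$ and whether each $u_j$ is counted. We need only consider the case where all these lines have depth at most $Ct$, so that at most $Ckt$ nodes are revealed. The parents and steps of the other nodes keep their independent laws.

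Every node descends, through unrevealed nodes, from some $w$ that is either revealed or an unrevealed root. The expected number of such $w$ is at most $Ckt$. Given $w$ and $y_w$, the expected number of counted strict descendants of this kind is at most
\[
\sum_{g\ge1}\frac{s_w^g}{g!}\Pr(y_w+\sqrt g\,\xi\in B),
\]
and it is zero if $y_w\in B$ and $s_w>s$.

The terms with $g>D$ sum to at most $e^{s_0}(CR/D)^{p/2}=o(1)$. If $g>R$, the probability is at most $Ce^{-cp/R^2}$, by \eqref{eq:gauss} and because a centered ball has the largest Gaussian mass. The same bound holds for all $g\ge1$ when $y_w\notin B$. Indeed, entering $B$ then requires that the part of $\xi$ orthogonal to $y_w-y_v$ have squared length below $p/2$, or that its coordinate along $y_w-y_v$ be at most $-p/(4\sqrt L)$. Since $\sum_{g\le D}s_0^g/g!\le e^{2D\ell}$ and $D\ell=o(p/R^2)$, these terms also sum to $o(1)$.

Thus each $w$ contributes, itself included, at most
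\[
1+\sum_{g=0}^R\frac{s^g}{g!}\le\Psi:=\frac{2(s+R)^R}{R!}.
\]
By induction, $\E X^k\le(Ckt\Psi)^k$. Markov's inequality with $k=\lceil2t\rceil$ shows that whp $X\le Ct^2\Psi$ for all $v$ and $s$.

Now take $s$ to be the largest age among $v$ and its neighbors, rounded up. By Step 1, every neighbor of $v$ is counted. So $h_v\le(Ct^2)^{1/R}(s+R)\le s+O(t/\ell^2)$, which proves \eqref{eq:upper}.

\step{3. Bound the scores from below.}
We show that whp
\begin{equation}\label{eq:lower}
\hat s_u\ge s_v-\Delta\qquad\text{whenever }d(u,v)\le3R .
\end{equation}
Put $q=\lceil\ell^{10}\rceil$. As $q+3R\le Q$, it suffices to find, for each $v$ with $s_v>\Delta$, an ancestor $w$ within $q$ generations with $h_w\ge s_v-\Delta$. It is enough to treat roots and nodes of depth at least $q$, since any other node can use its root.

Condition on $\mathcal F_v$. Let $W=\{v\}$ if $v$ is a root, and otherwise let $W$ be its $q$ nearest ancestors. Put $\delta=t/\ell^5$. Inside $\{v+1,\ldots,n\}$, take $J\ge s_v/(\delta+1)-1$ consecutive intervals, each with $\sum\omega_i\ge\delta$. For intervals $I_1<\cdots<I_g$ with $g\le R$, define $W(I_1,\ldots,I_g)$ recursively, starting from $W$. It consists of the nodes in $I_g$ whose parent is in $W(I_1,\ldots,I_{g-1})$, and whose squared distance from their $g$th ancestor is at most $gp\{1+1/(2R)\}$.

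If $\|z\|^2\le L$, then $\|z+\xi\|^2-\|z\|^2$ has mean $p$ and variance $O(Rp)$. By Chebyshev's inequality, a child fails the distance condition with probability $O(R^3/p)$. Given the history before $I_g$, the size of $W(I_1,\ldots,I_g)$ is a sum of independent indicators. Chernoff's bound gives
\[
|W(I_1,\ldots,I_g)|\ge(1-\ell^{-2})\,\delta\,|W(I_1,\ldots,I_{g-1})|,
\]
except with probability $\exp(-c|W|t/\ell^9)$, provided the earlier inequalities hold. There are $e^{O(\ell^4)}$ sequences of intervals. So the total failure probability is $o(1/n)$ when $|W|=q$, and $o(1/t)$ for a root. As $\E K_n=O(t)$, whp there is no failure for any $v$.

The $\binom JR$ sets with $g=R$ are disjoint. By Step 1, each of their members is adjacent to its $R$th ancestor, which lies in $W$. Hence some $w\in W$ has degree at least $\binom JR\{(1-\ell^{-2})\delta\}^R$. This gives $h_w\ge(1-\ell^{-2})\delta(J-R)\ge s_v-O(t/\ell^2)$, as required.

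\step{4. Show that there are at most $K_n$ peaks.}
Let $v$ be a peak, and let $j$ be a node within $H$-distance $Q$ with $h_j=\hat s_v$. Follow a shortest path from $v$ to $j$, move to the node $w$ that \eqref{eq:upper} gives for $j$, and follow the ancestors of $w$ to a root. By the definition of $\hat s$ and by \eqref{eq:lower}, all nodes visited have $\hat s\ge\hat s_v-2\Delta$. If two peaks reached the same root, the lower-ranked one could reach the other in Step 3 of the algorithm. Hence $\hat K\le K_n$.

\step{5. Control shortcuts along ancestral lines.}
Call $w$ \emph{bypassed} if it lies on the forest path between some $i,j$ with $3R<d(i,j)\le D$ and $\|y_i-y_j\|^2\le L$. Given $\mathcal G$, this has probability at most $(Ct)^{2D}\,2e^{-p/32}\le e^{-p/40}$. The event involves only the steps within distance $D$ of $w$. So $\lceil40\ell\rceil$ nodes spaced $3D$ apart on an ancestral line are all bypassed with probability at most $e^{-p\ell}\le n^{-2}$.

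Put $D'=\lceil t/\ell^2\rceil$. By a union bound over the starting node, whp any $\lceil D'/3\rceil$ consecutive nodes of an ancestral line include one that is not bypassed. Note also that $(2Q+3)D\le D'/3$ and $(Ct)^{D'}=n^{o(1)}$.

\step{6. Confine the route from a node to its peak.}
Fix $v$. Concatenating the shortest paths found by the algorithm gives a route $v=u_0,u_1,\ldots$ in $H$ that ends at a peak. The interior nodes of each path rank below its starting node, so
\begin{equation}\label{eq:route}
\hat s(u_j)\ge\hat s(u_i)-2\Delta\qquad\text{for }i\le j .
\end{equation}
Let $v^{(k)}$ be the $k$th ancestor of $v$. For $u$ in the cluster of $v$, let $v^{(k(u))}$ be their most recent common ancestor. Then $|k(u)-k(u')|\le d(u,u')$. Define
\[
\mathcal S(v)=\big\{u\text{ in the cluster of }v:\ s_u\ge s\big(v^{((k(u)-D')_+)}\big)-4\Delta\big\},
\]
which contains $v$. Let $\mathcal S^+(v)$ be the set of nodes within forest distance $D'$ of $\mathcal S(v)$. We claim that if no node of $\mathcal S^+(v)$ is exposed, the route stays in the cluster of $v$.

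Under this hypothesis, an $H$-path that starts in $\mathcal S(v)$ and has at most $2Q+3$ edges stays in $\mathcal S^+(v)$, and each of its edges has forest length at most $D$. By \eqref{eq:upper}, each $u_j$ has a node $u_j^*$ within $H$-distance $Q+1$ with $s(u_j^*)\ge\hat s(u_j)-\Delta$. We prove by induction that $u_j^*\in\mathcal S(v)$.

Suppose this holds for all smaller indices. Apply the observation above to the paths from $u_{i-1}^*$ through $u_{i-1}$ and $u_i$ to $u_i^*$, for $1\le i\le j$, and to the path from $v$ to $u_0^*$. It follows that $u_0,\ldots,u_j,u_j^*$ lie in the cluster, that $d(u_{i-1},u_i)\le D$, and that $d(u_j,u_j^*)\le D'/3$. Put $k=k(u_j^*)$. We look for $i\le j$ with
\begin{equation}\label{eq:visit}
\hat s(u_i)\ge s\big(v^{((k-D')_+)}\big)-\Delta .
\end{equation}
If $k\le D'$, then $i=0$ works by \eqref{eq:lower}. Otherwise, Step 5 gives a node $w=v^{(k')}$ that is not bypassed, with $k-D'\le k'\le k-D'/3\le k(u_j)$. It lies on the forest path from $v$ to $u_j$, and hence on the forest path from $u_{i-1}$ to $u_i$ for some $i\le j$. As $w$ is not bypassed, $d(u_i,w)\le3R$, and \eqref{eq:lower} gives \eqref{eq:visit}.

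By \eqref{eq:route}, $s(u_j^*)\ge\hat s(u_i)-3\Delta$. With \eqref{eq:visit}, this puts $u_j^*$ in $\mathcal S(v)$ and proves the claim.

\step{7. Count the errors.}
For $u\in\mathcal S(v)$, put $z=v^{(k(u))}$ and $w=v^{((k(u)-D')_+)}$. Then $w$ descends from $z$ in at most $D'$ generations, and $v$ descends from $w$. Also $u$ descends from $z$, and has index at most $Ce^{4\Delta}w$. By Lemma~\ref{lem:good}(a), there are $n^{o(1)}$ choices of $w$ for each $z$, and
\[
\sum_v|\mathcal S(v)|\le\sum_{z=1}^n\sum_w\frac{Ctn}w\cdot\frac{Cte^{4\Delta}w}z\le n^{1+o(1)} .
\]
If $v$ is a root, then $|\mathcal S(v)|\le Cte^{4\Delta}=n^{o(1)}$. The same bounds hold for $\mathcal S^+(v)$, which is larger by a factor of at most $(Ct)^{D'}$.

These sets are determined by $\mathcal G$. By \eqref{eq:exposed} and Markov's inequality, whp the hypothesis of Step 6 holds for every root, and for all but $n^{2-\beta/2+\epsilon}$ nodes. The route from each root then ends at a peak in its own cluster. By Step 4, each cluster has exactly one peak, so $\hat K=K_n$. Every node whose route stays in its cluster is classified correctly. For $\beta>4$ and small $\epsilon$, the bound on the number of errors is below one. \hfill$\square$

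\medskip\noindent\textbf{Proof of Corollary \ref{cor:hook}.}
After shuffling, a draw $\mathcal T$ from \eqref{eq:hook} has the same joint law with $y$ as $\mathcal T^0$ does. So Theorem~\ref{thm:opt}(i), with $\epsilon/2$, applies to both trees with the same output $(\hat K,\hat{\mathcal V})$. Hence whp $K=\hat K=K_n$, and the triangle inequality bounds $\err(\mathcal V)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:opt}(ii) and (iii)}

Under (A1), deleting coordinates gives the same model in lower dimension. So a lower bound in one dimension holds in all smaller ones. We may therefore assume $2<\beta<4$ in (ii), and $0<\beta<2$ in (iii).

Let $Z_i=\sum_{j\le i}\phi_1(\cdot-y_j)$, and let $Z_{k,i}$ be the part of this sum that comes from $V_k$. Given the ordered data, the parents are independent. Node $i$ chooses $j\ge1$ with weight $\phi_1(y_i-y_j)$ and chooses $0$ with weight $\alpha r(y_i)$.

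\step{1. Reduce the error to an overlap.}
We use the following fact. If $X_i\in[0,1]$ are adapted to a filtration, with predictable means $\bar X_i$, then $\exp\{\sum_i(\bar X_i/2-X_i)\}$ is a supermartingale, because $e^{-x}\le1-x/2$ on $[0,1]$. Hence
\begin{equation}\label{eq:super}
\sum_iX_i\ge\tfrac12\sum_i\bar X_i-2t\qquad\text{with probability at least }1-n^{-2}.
\end{equation}
The error of an estimated partition is at least the minimum of $|V_1\setminus S|+|V_2\cap S|$, where $S$ ranges over its blocks and the empty set. These are at most $n+1$ sets, all determined by $y$. Given $y$ and $a(1),\ldots,a(i-1)$, node $i$ adds one to this count with probability at least
\[
\mu_i=\frac{\min\{Z_{1,i-1}(y_i),Z_{2,i-1}(y_i)\}}{\alpha r(y_i)+Z_{i-1}(y_i)} .
\]
Also $\E(\mu_i\mid\mathcal F_{i-1})=\omega_i\int\min(Z_{1,i-1},Z_{2,i-1})$, and the integral increases with $i$. Apply \eqref{eq:super} to each count given $y$, and then to the $\mu_i$. With $m=\lfloor n/2\rfloor$, the error is whp at least
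\begin{equation}\label{eq:errlow}
c\int\min(Z_{1,m},Z_{2,m})-3t .
\end{equation}

\step{2. Bound the overlap.}
By \eqref{eq:urn}, the first two clusters whp have $n^{1-o(1)}$ members at time $m$. Let $f_1,f_2$ be the parts of $Z_{1,m},Z_{2,m}$ that come from deep nodes. We have $\phi_2\ge2^{-p/2}\phi_1$, and tame tuples consist of deep nodes. So Lemma~\ref{lem:overlap}, with $x$ the difference of the two roots, gives whp
\[
\int f_1f_2\ge n^{2-\beta/2-o(1)} .
\]
Given $\mathcal G$, $f_1$ and $f_2$ are independent, and $\E\{f_k(x)\mid\mathcal G\}\le nD^{-p/2}$ for all $x$. By \eqref{eq:treemom}, a cluster has on average at most $4^{D+1}n$ pairs at distance at most $D$. Therefore
\[
\E\int f_k^2\le\E\sum_{i,j\in V_k}\{d(i,j)+2\}^{-p/2}\le4^{D+1}n+n^2D^{-p/2}=n^{1+o(1)} .
\]
Thus whp $\int f_1f_2(f_1+f_2)\le n^{2-\beta/2+o(1)}$. By the Cauchy--Schwarz inequality,
\[
\int\min(f_1,f_2)\ge\frac{(\int f_1f_2)^2}{\int f_1f_2(f_1+f_2)}\ge n^{2-\beta/2-o(1)} .
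\]
With \eqref{eq:errlow}, this proves (ii).

\step{3. Show that late roots cannot be counted.}
Let $0<\beta<2$. Given $y$, $K_n$ is a sum of independent indicators with means
\[
\rho_i=\frac{\alpha r(y_i)}{\alpha r(y_i)+Z_{i-1}(y_i)} .
\]
Fix $\delta>0$ and $\delta n<i\le n$, and condition on $i$ being a root. Then $y_i\sim r$ independently of the past. Whp $\|y_i\|^2\ge p/\ell$ and $\|y_i-y_1\|^2\le pt$. By \eqref{eq:rmax}, $r(y_i)\le n^{o(1)}$. Lemma~\ref{lem:overlap}, applied to the first cluster alone, gives $Z_{i-1}(y_i)\ge n^{1-\beta/2-o(1)}$. So $\rho_i\le1/2$ whp, uniformly in $i$.

The number of roots in $(\delta n,n]$ converges in law to a Poisson variable with mean $\alpha\log(1/\delta)$. Since $\delta$ is arbitrary, the number $N$ of roots with $\rho_i\le1/2$ tends to infinity in probability. By the conditional Markov inequality, so does $\E(N\mid y)$. Hence
\[
\text{Var}(K_n\mid y)=\sum_i\rho_i(1-\rho_i)\ge\tfrac12\E(N\mid y)\to\infty
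\]
in probability. A sum of independent indicators with variance $v$ takes any one value with probability at most $Cv^{-1/2}$. So $\max_k\Pr(K_n=k\mid y)\to0$ in probability, which proves (iii). \hfill$\square$

\end{document}
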